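\documentclass[a4paper,12pt,reqno,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper,textheight=24cm,textwidth=16cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{{\rm E}}
\newcommand{\N}{{\rm N}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\tr}{{\rm t}}
\newcommand{\dd}{{\rm d}}
\newcommand{\pa}{{\rm pm}}
\newcommand{\np}{{\rm np}}
\newcommand{\true}{{\rm true}}
\newcommand{\rootn}{\sqrt{n}}
\newcommand{\hatt}{\widehat}

\title[The joint limit behind the time series FIC]
{The joint limit behind the time series FIC: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The focused information criterion of Hermansen, Hjort and Jullum rests on
the joint asymptotic normality of two estimators of a spectral functional.
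One uses the periodogram, and the other a possibly misspecified model fitted
by Whittle's method. We give a short, self-contained proof of this theorem.
Shifting the Fourier basis makes the limiting covariances a direct
consequence of the mean square convergence of Fourier series, and normality
then comes from Lyapunov's theorem. We also show that the background
assumption of short memory can be weakened but not omitted, and we give a
necessary and sufficient replacement for it.
\end{abstract}

\maketitle

\section{Introduction and summary}

A focused information criterion (FIC) ranks models by the estimated mean
squared error with which they recover a quantity of interest \citep{CH03}.
\citet{HHJ26}, from now on HHJ, construct such a criterion for time series
and allow one of the candidates to be nonparametric. They assess the bias of
a parametric estimator through its distance from the nonparametric one, and
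therefore need the joint limit distribution of the two. This is their main
theorem, given as their Proposition~1 for linear functionals and as their
Proposition~2 for smooth functions of these. Our purpose is to prove it by
elementary means.

Let $y=(y_1,\ldots,y_n)^\tr$ come from a real stationary Gaussian series with
mean zero and spectral density $g$. The periodogram and its mean are
$$I_n(\omega)=\frac{1}{2\pi n}\Bigl|\sum_{t=1}^n y_te^{it\omega}\Bigr|^2
  \quad\text{and}\quad g_n(\omega)=\E\,I_n(\omega).$$
Integrals without limits are over $\omega\in[-\pi,\pi]$. Given
$h=(h_1,\ldots,h_m)^\tr$ and a continuously differentiable real function $H$,
put $\mu(u)=H(\int hu)$. The focus parameter $\mu_\true=\mu(g)$ has the two
estimators
$$\hatt\mu_\np=\mu(I_n)\quad\text{and}\quad
  \hatt\mu_\pa=\mu(f_{\hatt\theta_n}),$$
where $\hatt\theta_n$ is the Whittle estimator in a family of spectral
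densities $f_\theta$ which need not contain $g$.

The proof in HHJ quotes three substantial results. An expansion of
$\hatt\theta_n$ and a central limit theorem for quadratic forms are taken from
\citet{Dzh86}, and a limit for traces of products of Toeplitz matrices from
\citet{DW96}. The trace limit is the analytic core. For bounded functions it
goes back to \citet{GS58}; see \citet{Avram88} for an extension and
\citet{GST14} for a survey. It is usually proved by approximation with
trigonometric polynomials or circulants, or by estimating integrals of
Dirichlet kernels, as \citet{BBE26} do in the harder case of long memory.
The shortest earlier route we know bounds a product of Toeplitz matrices
minus the Toeplitz matrix of the product, in Hilbert--Schmidt or trace norm,
one factor at a time. This is the F{\o}lner method, for which see
\citet{RS06} and \citet{NP20}.

The proof below needs none of these approximations or estimates. We look at a
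single diagonal entry of the product, and number the Fourier basis so that
this entry belongs to the constant function. Each Toeplitz matrix is then a
multiplication followed by a Fourier partial sum, and in the limit only the
multiplications remain. This one step gives the limiting means and all the
covariances. It also yields the law of large numbers from which the
consistency and the expansion of $\hatt\theta_n$ follow.

The tools themselves are old. Strong convergence of truncated operators is
standard in Toeplitz theory \citep{BS99}, and \citet{BBB07} apply its
one-sided form to products. That the middle of a long Toeplitz matrix does
not feel its ends is a familiar picture; see \citet{KR26}. We diagonalise
quadratic forms as in \citet{GS58} and \citet{Ibr63}, use the positivity of
the periodogram as in \citet{Hannan73}, and view the fitted parameter as a
functional of the spectrum as in \citet{Tan79}.

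Section~\ref{sec:setup} sets out the conditions, and Section~\ref{sec:main}
proves the theorem. HHJ introduce a short memory assumption in their
Section~2.3, but do not repeat it in their propositions. In
Section~\ref{sec:rough} we show that the statement is false if this assumption
is simply deleted, and we determine exactly when it remains true.
Section~\ref{sec:concl} has some concluding remarks.

\section{Estimators and conditions}
\label{sec:setup}

By a \emph{weight} we mean a real, even, bounded and measurable function $a$
on $[-\pi,\pi]$. We write $\|a\|=\sup|a|$ and $C_a(k)=\int e^{ik\omega}a$, so
that $C_g$ is the covariance function of the series. The first condition is
\begin{itemize}
\item[(A)] $g$ and $h_1,\ldots,h_m$ are weights.
\end{itemize}
We need neither continuity nor a positive lower bound for $g$. Evenness of
$h$ is no restriction, since passing to its even part changes neither the
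focus parameter nor its estimators. The variance formulae, here and in HHJ,
must be read with this even part.

\subsection{Whittle estimation under misspecification}

For an integrable function $u\ge0$, let $\theta(u)$ be a measurably chosen
minimiser over $\Theta\subset\mathbb{R}^p$ of
$$L(\theta,u)=\frac1{4\pi}\int\Bigl(\log f_\theta+\frac{u}{f_\theta}\Bigr).$$
The Whittle estimator is $\hatt\theta_n=\theta(I_n)$, the least false
parameter is $\theta_0=\theta(g)$, and $\mu_0=\mu(f_{\theta_0})$. With
$\nabla$ denoting differentiation in $\theta$, we assume the following.
\begin{itemize}
\item[(B)] $\Theta$ is compact, $f_\theta(\omega)$ is positive, even in
$\omega$ and continuous in $(\theta,\omega)$, and the minimiser $\theta_0$ is
unique. On a closed ball $\Theta_0\subset\Theta$ centred at $\theta_0$, the
derivatives $\nabla f_\theta$ and $\nabla^2f_\theta$ exist and are continuous
in $(\theta,\omega)$. The matrix $J=\nabla^2L(\theta_0,g)$ is invertible.
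\end{itemize}
Differentiation under the integral sign gives
\begin{equation}
\label{eq:score}
\nabla L(\theta,u)=-\int\psi_\theta\,(u-f_\theta),
\quad\text{where}\quad \psi_\theta=\frac{\nabla f_\theta}{4\pi f_\theta^2}.
\end{equation}
We abbreviate $\psi_{\theta_0}$ to $\psi$. A second differentiation shows that
$J$ is the matrix used by HHJ: with $\Psi_\theta=\log f_\theta$,
$$J=\frac1{4\pi}\int\bigl\{\nabla\Psi_{\theta_0}\nabla\Psi_{\theta_0}^\tr\,g
  +\nabla^2\Psi_{\theta_0}(f_{\theta_0}-g)\bigr\}\frac1{f_{\theta_0}}.$$

\begin{remark}
The smoothness in {\rm(B)} is that required by HHJ, whose formulae also
presuppose that $\log f_\theta$ and $J^{-1}$ exist. The global parts of
{\rm(B)} serve only to prove that $\hatt\theta_n\to_p\theta_0$, which they take
as known. If consistency is granted, these parts cost nothing. Indeed, $J$ is
an invertible Hessian at a minimum, so it is positive definite and {\rm(B)}
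holds with $\Theta$ replaced by a small ball around $\theta_0$. A consistent
$\hatt\theta_n$ minimises over this ball with probability tending to one.
\end{remark}

\subsection{The bias of the periodogram}

Put $B_n(a)=\rootn\int a\,(g_n-g)$. All that we use of short memory is
\begin{itemize}
\item[(C)] $B_n(h)\to0$ and $B_n(\psi)\to0$.
\end{itemize}
HHJ appeal to conditions under which $g_n=g+O(1/n)$, the usual one being
$\sum_k|k|\,|C_g(k)|<\infty$ \citep[Ch.~5]{Bri75}. The weaker classical
condition
\begin{equation}
\label{eq:memory}
\sum_k|k|\,C_g(k)^2<\infty
\end{equation}
already implies (C). To see this, expand the square in $I_n$ to get
$C_{g_n}(k)=(1-|k|/n)_+C_g(k)$. By Parseval's identity, for any weight $a$,
\begin{equation}
\label{eq:bias}
B_n(a)=-\frac1{2\pi}\sum_k\frac{\min(|k|,n)}{\rootn}\,C_a(k)C_g(k).
\end{equation}
Each term tends to zero and is dominated by $|k|^{1/2}|C_g(k)|\,|C_a(k)|$,
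which is summable by \eqref{eq:memory} and the Cauchy--Schwarz inequality.
Hence $B_n(a)\to0$.

\section{The joint limit}
\label{sec:main}

We first find the limit of $W_n(a)=\rootn\int a\,(I_n-g_n)$, and then express
both estimators through this linear functional.

\subsection{Integrated periodograms}

\begin{proposition}
\label{prop:clt}
Let $g$ be bounded. For every weight $a$,
$$\int ag_n\to\int ag,\qquad \E\,W_n(a)^2\le8\pi^2\|a\|^2\|g\|^2,\qquad
  W_n(a)\to_d\N\Bigl(0,\,4\pi\int a^2g^2\Bigr).$$
In particular $\int aI_n\to_p\int ag$.
\end{proposition}

\begin{proof}
Let $T_a$ be the real symmetric $n\times n$ matrix with entries
$C_a(s-t)/2\pi$. In $L^2(\dd\omega/2\pi)$, let $P$ be the orthogonal projection
on the span of $n$ consecutive exponentials $e^{ik\omega}$. On this span, the
map $v\mapsto P(av)$ has matrix $T_a$, \emph{whichever $n$ consecutive
exponentials we choose}. In particular $T_a$ has operator norm at most
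$\|a\|$. If we choose $1-t\le k\le n-t$, the $t$th basis vector is the constant
function $1$. Hence, for $r=1,2$,
\begin{equation}
\label{eq:entry}
\{(T_aT_g)^r\}_{t,t}=\langle(PaPg)^r1,1\rangle,
\end{equation}
where $a$ and $g$ act by multiplication.

Take $t=\lceil nx\rceil$, with $0<x<1$ fixed. Then $1-t\to-\infty$ and
$n-t\to\infty$, so $Pv\to v$ for every $v\in L^2$. Since $P$ is a contraction,
$v_n\to v$ implies $P(av_n)\to av$, and likewise for $g$. Using this $2r$
times, we see that \eqref{eq:entry} tends to $\langle(ag)^r,1\rangle$. The
entries are bounded by $\|a\|^r\|g\|^r$, so integration over $x$ gives
\begin{equation}
\label{eq:trace}
\frac1n\Tr\{(T_aT_g)^r\}\to\frac1{2\pi}\int(ag)^r.
\end{equation}

Now $\int aI_n=y^\tr T_ay/n$, and $y$ has covariance matrix $2\pi T_g$. Let
$\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $T_g^{1/2}T_aT_g^{1/2}$.
Then, with independent standard normal $Z_j$,
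$$\int aI_n=_d\frac{2\pi}{n}\sum_{j=1}^n\lambda_jZ_j^2,\qquad
  |\lambda_j|\le\|a\|\,\|g\|,\qquad
  \sum_{j=1}^n\lambda_j^r=\Tr\{(T_aT_g)^r\}.$$
The case $r=1$ of \eqref{eq:trace} is therefore the first claim. Further,
$W_n(a)$ is distributed as the sum of the independent variables
$2\pi\lambda_j(Z_j^2-1)/\rootn$. Their variances add up to
$8\pi^2\sum_j\lambda_j^2/n$, which obeys the stated bound and, by the case
$r=2$, tends to $4\pi\int a^2g^2$. Their third absolute moments add up to
$O(n^{-1/2})$. Lyapunov's theorem finishes the proof, or Chebyshev's
inequality if the limiting variance is zero.
\end{proof}

Because $W_n$ is linear, the Cram\'er--Wold device extends the limit to a
vector $a$ of weights, with covariance matrix $4\pi\int aa^\tr g^2$.

\subsection{Linearising the fitted parameter}

For the main theorem, the next result is needed only with $u_n=I_n$ and
$\tau_n=\theta_0$.

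\begin{proposition}
\label{prop:lin}
Assume {\rm(A)} and {\rm(B)}. Let $u_n\ge0$ be integrable functions, possibly
random, such that $\int au_n\to_p\int ag$ for every weight $a$. Then
$\theta(u_n)\to_p\theta_0$. Moreover, if $\tau_n\to\theta_0$, then with
probability tending to one
$$\theta(u_n)-\tau_n=\{J^{-1}+o_p(1)\}\int\psi_{\tau_n}(u_n-f_{\tau_n}).$$
\end{proposition}

\begin{proof}
Let $\mathcal A$ be a set of weights which is compact for $\|\cdot\|$, and let
$a_1,\ldots,a_q$ be an $\varepsilon$-net in it. As $u_n\ge0$,
$$\sup_{a\in\mathcal A}\Bigl|\int a\,(u_n-g)\Bigr|
 \le\max_{j\le q}\Bigl|\int a_j(u_n-g)\Bigr|+\varepsilon\int(u_n+g)
 \to_p2\varepsilon\int g.$$
So the supremum is $o_p(1)$. By (B), this applies to the functions
$1/f_\theta$ for $\theta\in\Theta$, and to the entries of
$\nabla^2(1/f_\theta)$ for $\theta\in\Theta_0$. Thus
$L(\cdot,u_n)\to_pL(\cdot,g)$ uniformly on $\Theta$, and the Hessians converge
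in probability uniformly on $\Theta_0$.

Outside any neighbourhood of $\theta_0$, the continuous function $L(\cdot,g)$
exceeds its minimum by a fixed positive amount. Hence
$\theta(u_n)\to_p\theta_0$. With probability tending to one, $\theta(u_n)$ is
then interior to $\Theta_0$, and
$$0=\nabla L(\theta(u_n),u_n)=\nabla L(\tau_n,u_n)+J_n\{\theta(u_n)-\tau_n\},$$
where $J_n$ is the average of $\nabla^2L(\cdot,u_n)$ over the segment from
$\tau_n$ to $\theta(u_n)$. This segment shrinks to $\theta_0$, so $J_n\to_pJ$.
Now use \eqref{eq:score}.
\end{proof}

\subsection{The two estimators together}

Define the matrices
\begin{align*}
V&=4\pi\int hh^\tr g^2, &
K&=4\pi\int\psi\psi^\tr g^2
  =\frac1{4\pi}\int\nabla\Psi_{\theta_0}\nabla\Psi_{\theta_0}^\tr
   \frac{g^2}{f_{\theta_0}^2},\\
c&=\int\nabla f_{\theta_0}h^\tr, &
d&=4\pi\int\psi h^\tr g^2
  =\int\frac{\nabla f_{\theta_0}h^\tr g^2}{f_{\theta_0}^2}.
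\end{align*}
Let $(X,U)$ be jointly normal with mean zero, $\E\,XX^\tr=V$, $\E\,UU^\tr=K$
and $\E\,UX^\tr=d$. Write $\nabla H_\np$ and $\nabla H_\pa$ for the gradients
of $H$, as row vectors, at $\int hg$ and $\int hf_{\theta_0}$. The following is
Proposition~2 of HHJ. Their Proposition~1 is the case $m=1$, $H(x)=x$.

\begin{proposition}
\label{prop:main}
Under {\rm(A)}, {\rm(B)} and {\rm(C)},
\begin{equation}
\label{eq:main}
\begin{pmatrix}\rootn(\hatt\mu_\np-\mu_\true)\\
               \rootn(\hatt\mu_\pa-\mu_0)\end{pmatrix}
\to_d
\begin{pmatrix}\nabla H_\np X\\ \nabla H_\pa c^\tr J^{-1}U\end{pmatrix}
\sim\N_2\left(0,\begin{pmatrix}v_\np&v_c\\ v_c&v_\pa\end{pmatrix}\right),
\end{equation}
where
\begin{gather*}
v_\np=\nabla H_\np V\,\nabla H_\np^\tr,\qquad
v_\pa=\nabla H_\pa c^\tr J^{-1}KJ^{-1}c\,\nabla H_\pa^\tr,\\
v_c=\nabla H_\pa c^\tr J^{-1}d\,\nabla H_\np^\tr.
\end{gather*}
\end{proposition}

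\begin{proof}
Since $\nabla L(\theta_0,g)=0$, we have $\int\psi f_{\theta_0}=\int\psi g$. The
definitions and Proposition~\ref{prop:lin} therefore give
\begin{align*}
\rootn\int h\,(I_n-g)&=W_n(h)+B_n(h),\\
\rootn(\hatt\theta_n-\theta_0)&=\{J^{-1}+o_p(1)\}\{W_n(\psi)+B_n(\psi)\}.
\end{align*}
By Proposition~\ref{prop:clt}, $(W_n(h),W_n(\psi))\to_d(X,U)$. In view of (C),
the two left-hand sides converge jointly to $(X,J^{-1}U)$. Apply the delta
method to the maps $H$ and $\theta\mapsto\mu(f_\theta)$. The second has
derivative $\nabla H_\pa c^\tr$ at $\theta_0$, and \eqref{eq:main} follows.
\end{proof}

\section{Series with rough spectra}
\label{sec:rough}

The theorem is now proved. It remains to see what happens when only the
hypotheses listed inside the propositions of HHJ are kept, that is, when (C)
is dropped.

\subsection{Centring without a memory condition}

The limit law stays the same, but the estimators must be centred at the values
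belonging to $g_n$.

\begin{proposition}
\label{prop:rough}
Assume {\rm(A)} and {\rm(B)}, and put $\theta_n=\theta(g_n)$. Then
\eqref{eq:main} holds with $\mu(g_n)$ and $\mu(f_{\theta_n})$ in place of
$\mu_\true$ and $\mu_0$. It holds with the original centring if and only if
$$\rootn\{\mu(g_n)-\mu_\true\}\to0\quad\text{and}\quad
  \rootn\{\mu(f_{\theta_n})-\mu_0\}\to0.$$
\end{proposition}

\begin{proof}
Proposition~\ref{prop:lin} with $u_n=g_n$ shows that $\theta_n\to\theta_0$. For
large $n$ we thus have $\nabla L(\theta_n,g_n)=0$, that is,
$\int\psi_{\theta_n}f_{\theta_n}=\int\psi_{\theta_n}g_n$. The same proposition
with $u_n=I_n$ and $\tau_n=\theta_n$ gives
$$\rootn(\hatt\theta_n-\theta_n)=\{J^{-1}+o_p(1)\}W_n(\psi_{\theta_n}).$$
As $\psi_{\theta_n}\to\psi$ uniformly, the second moment bound of
Proposition~\ref{prop:clt} yields $W_n(\psi_{\theta_n})=W_n(\psi)+o_p(1)$. So
$\rootn\int h\,(I_n-g_n)$ and $\rootn(\hatt\theta_n-\theta_n)$ converge jointly
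to $(X,J^{-1}U)$. The first claim follows from the mean value theorem, since
$H$ and $\theta\mapsto\mu(f_\theta)$ have continuous derivatives. For the
second, adding non-random vectors to a sequence that converges in
distribution preserves its limit law exactly when those vectors tend to zero.
\end{proof}

\begin{remark}
If $h$ and $\psi$ are of bounded variation, {\rm(C)} holds for every bounded
$g$. For a weight $a$ of bounded variation, $C_a(k)=O(1/|k|)$, so
$n^{-1}\sum_k\min(|k|,n)^2C_a(k)^2$ is bounded in $n$. The terms of
\eqref{eq:bias} with $|k|>M$ then contribute at most a constant times
$\{\sum_{|k|>M}C_g(k)^2\}^{1/2}$. Let first $n$ and then $M$ tend to infinity.
Thus \eqref{eq:main} needs no memory condition when invertible ARMA models are
used to estimate covariances, correlations or the power in a frequency band.
\end{remark}

\subsection{Can the memory condition always be dropped?}

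It cannot. Consider the Weierstrass-type density
$$g(\omega)=2+\sum_{j\ge1}2^{-j}\cos(256^j\omega),$$
which is continuous and satisfies $1\le g\le3$. Take the fixed weight $h=g$,
with $H(x)=x$, and the model $f_\theta=\theta/g$ for $1\le\theta\le9$. Up to a
constant, $L(\theta,u)=\frac12\log\theta+(4\pi\theta)^{-1}\int gu$. Hence
$\theta(u)=(2\pi)^{-1}\int gu$ whenever this number lies in $[1,9]$. We find
$\theta_0=25/6$ and $J=1/(2\theta_0^2)$. So (A) and (B) hold, as does every
hypothesis listed in Proposition~1 of HHJ. Moreover $\mu_0=\mu_\true$, and
$\hatt\mu_\pa=2\pi\hatt\theta_n=\hatt\mu_\np$ with probability tending to one.

For $a=g$, all terms of the sum in \eqref{eq:bias} are nonnegative. Keep only
$k=\pm256^j$, where $j\ge1$ is least with $256^j\ge n$. There
$C_g(k)=\pi2^{-j}$ and $4^j\le4n^{1/4}$, so
$$B_n(g)\le-\pi\rootn\,4^{-j}\le-\tfrac14\pi n^{1/4}.$$
Since $W_n(g)=O_p(1)$, both coordinates on the left of \eqref{eq:main} tend to
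$-\infty$ in probability.

\section{Concluding remarks}
\label{sec:concl}

\subsection{Estimated trends}

The same proof covers the detrending result, Proposition~3 of HHJ. Under its
conditions the residual vector is $\hatt y=y-D\delta-\rho$, where $y$ is the
stationary part, $D$ is a non-random matrix with bounded entries and a fixed
number of columns, $\delta=O_p(n^{-1/2})$, and $\max_t|\rho_t|=o_p(n^{-1/2})$.
In Euclidean norm, $\rho$ is $o_p(1)$ and $D\delta$ is $O_p(1)$. For a weight
$a$, both $y$ and $D^\tr T_ay$ have second moments $O(n)$, because $T_a$ and
$T_g$ have bounded operator norms. Expanding the quadratic form gives
$\hatt y^\tr T_a\hatt y-y^\tr T_ay=o_p(\rootn)$. The periodogram $\hatt I_n$ of
the residuals thus satisfies $\rootn\int a\,(\hatt I_n-I_n)\to_p0$.
Proposition~\ref{prop:lin} applies with $u_n=\hatt I_n$, and the proof of
Proposition~\ref{prop:main} only acquires extra $o_p(1)$ terms.

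\subsection{Exact likelihood}

Like the propositions of HHJ, our results concern the Whittle estimator. We
have not treated the exact maximum likelihood estimator, which they mention
in a remark; for its behaviour under misspecification see \citet{DW96}.

\end{document}
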